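# Optimal Batch Sizes for Memoryless Constrained Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained maximum-entropy exploration seeks a policy whose occupancy measure is as spread out as a convex safety or imitation constraint allows. Wolf, Fatkhullin and He [1] showed that their Policy Gradient Penalty (PGP) method finds such a policy while carrying only the policy parameter between iterations. Their proof requires order $\epsilon^{-4}$ rollouts per iteration. We ask how many rollouts per iteration *any* such memoryless method requires. With $d$ state-action pairs and polynomially many iterations, the answer is $\widetilde\Theta(d/\sqrt\epsilon+1/\epsilon^2)$ for Lipschitz constraints and $\widetilde\Theta(d/\sqrt\epsilon+1/\epsilon)$ for one smooth, regular constraint. Unmodified PGP attains the first bound but cannot attain the second. A linearized variant does, although its batches are too small to tell whether the current policy is $\epsilon$-feasible. The lower bounds cover every continuous update rule whose guarantee survives a reduction of the step size. Polynomially below either threshold in $\epsilon$, such rules need exponentially many iterations.

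## 1 Introduction

Maximizing the entropy of the occupancy measure is a standard formulation of reward-free exploration [2]. Safety and imitation requirements enter it as convex constraints. Both the entropy and a penalty on the constraint are nonlinear in the occupancy measure, so policy gradients estimated from a finite batch are biased.

Most methods control this bias by remembering a dual variable, a running occupancy estimate, or a replay buffer. PGP [1] remembers only the policy. It draws one batch, uses it for both the pseudo-reward and the policy gradient, and discards it. Its analysis pays for this simplicity with a batch of order $\epsilon^{-4}$. The authors expect that this can be reduced, and they leave non-smooth constraints open.

This raises a question that goes beyond one algorithm: **how large must the batch be if the policy is the only memory?** Sample-complexity lower bounds do not answer it, since they allow small batches to be offset by more iterations.

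**Contributions.** We answer the question up to logarithmic factors in both $d$ and $\epsilon$.

**(C1)** PGP converges in the last iterate with batch size $\widetilde O(d/\sqrt\epsilon+\epsilon^{-2})$. This holds for every Lipschitz convex constraint, smooth or not.

**(C2)** For one smooth, regular constraint, a linearized method (LPGP) needs only $\widetilde O(d/\sqrt\epsilon+\epsilon^{-1})$. PGP needs $\Omega(\epsilon^{-2})$ on this class, whatever its penalty parameter.

**(C3)** Both batch sizes are optimal among memoryless methods with polynomially many iterations. Two linear constraints already force the exponent $2$, whereas one regular linear constraint admits the exponent $1$.

For fixed $d$, and omitting logarithms:

| Method | Constraint | Batch size | Iterations |
|---|---|---|---|
| PGP, analysis of [1] | smooth | $\epsilon^{-4}$ | $\epsilon^{-2}$ |
| PGP, Theorem 5.4 | smooth | $\epsilon^{-2}$, optimal for PGP | $\epsilon^{-2}$ |
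| PGP, Theorem 5.4 | Lipschitz | $\epsilon^{-2}$, optimal | $\epsilon^{-3}$ |
| LPGP, Theorem 5.5 | smooth, regular | $\epsilon^{-1}$, optimal | $\epsilon^{-1}$ |

## 2 Related Work

**Convex and Constrained Reinforcement Learning.** Our upper bounds use the hidden-convexity argument of [3, 4], which [5] extends to deterministic constrained problems. Methods with running estimates [6], multipliers [7], or replay buffers [8] carry additional state and lie outside our lower bounds. To our knowledge, [1] has the best previous batch bound for a memoryless method on this problem, and no lower bound was known.

**Finite-Batch Bias.** The closest result in optimization is due to Hu et al. [9]. For convex nested expectations, their inner batch sizes are $\epsilon^{-2}$ for Lipschitz outer functions and $\epsilon^{-1}$ for smooth ones. They view biased SGD as SGD on a finite-batch objective, an idea that we also use; in RL this objective appears in [10]. Their sampling law does not depend on the parameter, and they have no stochastic constraint. Their lower bounds concern an oracle whose bias is prescribed, whereas we allow arbitrary processing of the rollouts. This includes polynomial debiasing of the kind studied in [11].

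**Techniques.** We use the Moreau-envelope analysis of [12]. The LPGP subproblem is the classical linearized exact penalty [13] and is related to the update of [14]. What is new is its accuracy under damping with small batches. Moment-matched priors come from functional estimation [15], and our entropy construction adapts [16]. The bound for two linear constraints uses a theorem of Sherstov [17].

## 3 Preliminaries

**Notation.** Norms are Euclidean or spectral, and $[x]_+=\max(x,0)$. The symbol $\widetilde O$ hides powers of $\log(2d/\epsilon)$ and the *problem constants*, meaning $\gamma$, $D$, and the constants in our assumptions.

**Markov Decision Process.** We consider a finite MDP with $d=|\mathcal S||\mathcal A|$, discount $\gamma\in(0,1)$, and unknown transition kernel.

**Policy Parametrization.** Policies have the form $\pi_\theta(a|s)\propto\exp\psi(s,a;\theta)$. The parameter set $\Theta$ is compact and convex, with diameter at most $D$, where $D\ge1$.

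**Occupancy Measure.** We write
$$\lambda(\theta)(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P_\theta(s_t=s,a_t=a).$$
Its Jacobian is $J=J(\theta)$, with rows $J_i$ indexed by state-action pairs. Its entropy is $\mathcal H(\lambda)=-\sum_i\lambda_i\log\lambda_i$.

## 4 Problem Formulation

Let $\mathcal R:\mathbb R^d\to\mathbb R$ be convex and $\ell_{\mathcal R}$-Lipschitz. The problem is
$$\max_{\theta\in\Theta}\ F_1(\theta):=\mathcal H(\lambda(\theta))\quad\text{s.t.}\quad F_2(\theta):=\mathcal R(\lambda(\theta))\le0.\tag{CME}$$
Several constraints are covered by taking their maximum. Let $\lambda^*$ be the optimal occupancy measure and $F^*=\mathcal H(\lambda^*)$.

As in [1], we assume strong duality throughout, with a multiplier at most a known $\bar\nu$. Thus $F_1-F^*\le\bar\nu[F_2]_+$ on $\Theta$. With $K=\bar\nu+1$, we measure error by
$$\Gamma(\theta)=F^*-F_1(\theta)+K[F_2(\theta)]_+ .$$
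We have $[F_2]_+\le\Gamma$ and $|F_1-F^*|\le K\Gamma$. Hence $\mathbb E\Gamma\le\epsilon$ is equivalent, up to constants, to $(\epsilon,\epsilon)$-optimality in the sense of [1].

**Definition 4.1 (Memoryless Method).** A *memoryless method with batch size $B$* is given $(\mathcal S,\mathcal A,\gamma,\psi,\Theta,\mathcal R,\epsilon)$. It chooses a finite rollout length and a map $G(\theta;\tau_1,\dots,\tau_B)$ that is continuous in $\theta$ and satisfies $\|G\|\le D$. For a damping factor $\omega\in(0,1]$, it iterates
$$\theta^{(k+1)}=\operatorname{proj}_\Theta\big[\theta^{(k)}+\omega\,G(\theta^{(k)};\tau_1,\dots,\tau_B)\big]$$
with fresh independent rollouts of $\pi_{\theta^{(k)}}$. It *solves a class of instances in $N$ iterations* if
$$\mathbb E\,\Gamma\big(\theta^{(\lceil N/\omega\rceil)}\big)\le\epsilon$$
for every instance in the class, every $\theta^{(0)}\in\Theta$, and every $\omega\in(0,1]$.

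The condition on $\omega$ is the usual form of an SGD guarantee: halving the step size and doubling the run does no harm. Together with continuity, it excludes rules that use the low-order digits of $\theta$ as additional memory.

## 5 Memoryless Policy Gradient Methods

**Estimators.** Set $\sigma=1/B$ and use rollouts of length $H=\lceil\log B/\log(1/\gamma)\rceil$. For rollout $b$, let $S_t=\sum_{k\le t}\nabla\log\pi_\theta(a_k|s_k)$ and
$$X_{b,i}=(1-\gamma)\sum_{t<H}\gamma^t\mathbf 1_{(s_t,a_t)=i},\qquad Y_{b,i}=(1-\gamma)\sum_{t<H}\gamma^t\mathbf 1_{(s_t,a_t)=i}\,S_t .$$
Let $\hat\lambda$ and $\hat J$ be the batch averages of $X_b$ and $Y_b$. Then $\hat J^\top q$ is the REINFORCE estimate for the reward $q$.

With $\mathcal H_\sigma(\lambda)=-\sum_i\lambda_i\log(\lambda_i+\sigma)$ and a fixed subgradient selection $\mathcal R'$, define
$$\hat g_1=\hat J^\top\nabla\mathcal H_\sigma(\hat\lambda),\qquad \hat g_2=\hat J^\top\mathcal R'(\hat\lambda),\qquad \hat F_2=\mathcal R(\hat\lambda).$$
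All three use the same batch.

**Updates.** The method of [1] is
$$\theta^+=\operatorname{proj}_\Theta\big[\theta+\eta\,(\hat g_1-2\beta[\hat F_2]_+\,\hat g_2)\big].\tag{PGP}$$
The linearized method is
$$\theta^+=\theta+\eta\hat v,\qquad \hat v=\operatorname*{arg\,min}_{v:\ \theta+v\in\Theta}\Big\{-\langle\hat g_1,v\rangle+K\big[\hat F_2+\langle\hat g_2,v\rangle\big]_++\tfrac12\|v\|^2\Big\}.\tag{LPGP}$$
When $\Theta$ does not bind and $\hat g_2\neq0$, we have $\hat v=\hat g_1-\hat\nu\hat g_2$, where $\hat\nu$ is $(\hat F_2+\langle\hat g_1,\hat g_2\rangle)/\|\hat g_2\|^2$ clipped to $[0,K]$. The two methods then differ only in one scalar weight in the pseudo-reward.

### 5.1 Theoretical Analysis

The first two assumptions follow from Assumptions 5.1 and 5.2 of [1].

**Assumption 5.1 (Softmax Parametrization).** The logits are $C^2$, with $\|\nabla_\theta\psi\|\le\ell_\psi$ and $\|\nabla_\theta^2\psi\|\le L_\psi$.

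**Assumption 5.2 (Hidden Convexity).** Write $z(\theta)=\|\lambda(\theta)-\lambda^*\|$. There are $\bar\alpha\in(0,1]$ and $\mu>0$ such that, for all $\theta\in\Theta$ and $\alpha\in(0,\bar\alpha]$, some $\theta_\alpha\in\Theta$ satisfies
$$\lambda(\theta_\alpha)=(1-\alpha)\lambda(\theta)+\alpha\lambda^*,\qquad\|\theta_\alpha-\theta\|\le\alpha\mu z(\theta).$$

**Assumption 5.3 (Smooth, Regular Constraint).** The gradient $\nabla\mathcal R$ is $L_{\mathcal R}$-Lipschitz. There is $r\in(0,1]$ such that, whenever $z(\theta)\le r$:

- the ball of radius $r$ around $\theta$ lies in $\Theta$, and
- $\|\nabla F_2(\theta)\|\ge r$ or $F_2(\theta)\le-r$.

For smooth $\mathcal R$, this holds for the anchored softmax of [1] on a large enough box, given Slater's condition and a full-support initial distribution. Indeed, the infinite slope of the entropy at zero gives $\lambda^*$ full support, so its parameter is interior. If the constraint is active, moving toward a Slater point decreases it to first order. Continuity then supplies $r$.

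**Theorem 5.4 (PGP).** *Under Assumptions 5.1 and 5.2, PGP with $\beta=\widetilde O(1/\epsilon)$, a suitable step size, and*
$$B=\widetilde O\big(d/\sqrt\epsilon+1/\epsilon^2\big)$$
*solves (CME) in $N=\widetilde O(\sqrt B/\epsilon^2)$ iterations. If $\nabla\mathcal R$ is Lipschitz, $N=\widetilde O(1/\epsilon^2)$ suffices.*

*Proof (Sketch).* We compare PGP with gradient descent on the finite-batch penalty $\Phi=\mathbb E[\hat F_2]_+^2$, which is smooth in $\theta$ even when $\mathcal R$ is not. Resampling one rollout shows that the two directions differ by $\widetilde O(\beta\sqrt{\Phi/B})$. This error shrinks with the penalty and is absorbed by the descent. See Appendix B. ∎

**Theorem 5.5 (LPGP).** *Under Assumptions 5.1–5.3, LPGP with a suitable step size and*
$$B=\widetilde O\big(d/\sqrt\epsilon+1/\epsilon\big)$$
*solves (CME) in $N=\widetilde O(1/\epsilon)$ iterations.*

*Proof (Sketch).* Since the entropy is strongly concave, gradient errors of size $\sqrt\epsilon$ cost only $\epsilon$. The error in $\hat F_2$ also has size $\sqrt\epsilon$. Near the solution, the subproblem can cancel it by a displacement that is linear in the error, and this displacement averages out. See Appendix C. ∎

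### 5.2 Batch Complexity Analysis

Let $\mathfrak L_d$ be the class of instances with at most $d$ state-action pairs that satisfy Assumptions 5.1 and 5.2. Let $\mathfrak S_d\subset\mathfrak L_d$ consist of those that also satisfy Assumption 5.3. The problem constants are fixed at the absolute values listed in Appendix D.

**Theorem 5.6 (Lower Bounds).** *There is an absolute constant $c>0$ with the following property. Let $d\ge8$ and $\epsilon\le c$, consider a memoryless method with batch size $B$ and $N$ iterations, and put $\iota=\log(dN/\epsilon)$.*

*(a) If it solves $\mathfrak L_d$ and $\epsilon\le c\iota^{-12}$, then*
$$B\ge c\Big(\frac{d}{\iota^4\sqrt\epsilon}+\frac1{\iota^3\epsilon^2}\Big).$$

*(b) If it solves $\mathfrak S_d$ and $\epsilon\le c\iota^{-12}$, then*
$$B\ge c\Big(\frac{d}{\iota^4\sqrt\epsilon}+\frac1{\iota\,\epsilon}\Big).$$

*(c) If it solves $\mathfrak S_d$, then $B\ge c/\sqrt\epsilon$, however large $N$ is.*

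*(d) If it solves the instances of $\mathfrak L_8$ with two linear constraints, and $B\epsilon^2\le c$, then*
$$N\ge c\,\epsilon\exp\Big(c\log^2\frac1{B\epsilon^2}\Big).$$

*Proof (Sketch).* With a scalar parameter, the expected update must point toward the optimum. It is also a polynomial in the transition probabilities. We construct two priors on MDPs that require opposite directions but have the same low-order moments. The expected update is then too small to cross an interval that separates their optima. See Appendix D. ∎

**Corollary 5.7.** *As $\epsilon\to0$, with $d$ and $N$ bounded by polynomials in $1/\epsilon$, the smallest batch size of a memoryless method is*
$$\widetilde\Theta\big(d/\sqrt\epsilon+1/\epsilon^2\big)\ \text{ on }\mathfrak L_d,\qquad\widetilde\Theta\big(d/\sqrt\epsilon+1/\epsilon\big)\ \text{ on }\mathfrak S_d .$$
*For fixed $d\ge8$ and $\tau>0$, a batch size $B\le\epsilon^{-2+\tau}$ on $\mathfrak L_d$, or $B\le\epsilon^{-1+\tau}$ on $\mathfrak S_d$, forces $N\ge\exp(\epsilon^{-\Omega(1)})$.*

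*Proof.* The first claim combines Theorems 5.4–5.6. For the second, parts (a) and (b) give $\iota^{12}>c/\epsilon$ or $\iota^3\ge c\epsilon^{-\tau}$. ∎

The smaller batch on $\mathfrak S_d$ cannot be reached by tuning the penalty.

**Proposition 5.8.** *If PGP, with the estimators above and any $\beta,\eta,N$, solves $\mathfrak S_8$, then $B=\Omega(\epsilon^{-2})$.*

The proof is in Appendix D.5.

## 6 Concluding Remarks & Future Work

We determined the batch size that constrained exploration requires when the policy is the only memory. PGP is optimal in this respect for Lipschitz constraints, and LPGP is optimal for one smooth, regular constraint.

The lower bounds are worst-case statements about Definition 4.1. They do not cover auxiliary state, random batch sizes, or guarantees tied to one particular step size. We hold the problem constants fixed, although $\mu$ and the Euclidean constants of $\mathcal R$ may grow with $d$ in a given application. For smooth constraints without the regularity in Assumption 5.3, our results place the batch exponent between $1$ and $2$, and its value remains open.

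## References

[1] F. Wolf, I. Fatkhullin, N. He. Global optimality for constrained exploration via penalty regularization. arXiv:2604.28144, 2026.

[2] E. Hazan, S. Kakade, K. Singh, A. Van Soest. Provably efficient maximum entropy exploration. ICML, 2019.

[3] J. Zhang, A. Koppel, A. S. Bedi, C. Szepesvári, M. Wang. Variational policy gradient method for reinforcement learning with general utilities. NeurIPS, 2020.

[4] I. Fatkhullin, N. He, Y. Hu. Stochastic optimization under hidden convexity. SIAM J. Optim., 2025.

[5] I. Fatkhullin, N. He, G. Lan, F. Wolf. Global solutions to non-convex functional constrained problems with hidden convexity. arXiv:2511.10626, 2025.

[6] A. Barakat, I. Fatkhullin, N. He. Reinforcement learning with general utilities: simpler variance reduction and large state-action space. ICML, 2023.

[7] M. Lu, M. Q. Lin, M. Chen, S. Vaswani. Augmented Lagrangian method for last-iterate convergence for constrained MDPs. arXiv:2605.11694, 2026.

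[8] M. Q. Lin, A. Magd, S. Vaswani. Provably efficient concave utility reinforcement learning with linear function approximation. arXiv:2611.34678, 2026.

[9] Y. Hu, S. Zhang, X. Chen, N. He. Biased stochastic gradient descent for conditional stochastic optimization. arXiv:2002.10790, 2020.

[10] M. Mutti, R. De Santi, P. De Bartolomeis, M. Restelli. Challenging common assumptions in convex reinforcement learning. NeurIPS, 2022.

[11] M. Mohri, J. Schneider, Y. Zhong. Generalized distributional alignment games for unbiased answer-level fine-tuning. arXiv:2605.02435, 2026.

[12] D. Davis, D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. SIAM J. Optim., 2019.

[13] R. Fletcher. *Practical Methods of Optimization*. Wiley, 1987.

[14] J. Achiam, D. Held, A. Tamar, P. Abbeel. Constrained policy optimization. ICML, 2017.

[15] O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. Probab. Theory Relat. Fields, 1999.

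[16] Y. Wu, P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. IEEE Trans. Inf. Theory, 2016.

[17] A. A. Sherstov. The intersection of two halfspaces has high threshold degree. SIAM J. Comput., 2013. Theorem numbers refer to arXiv:0910.1862.

## A Useful Technical Lemmas

In Appendices A–C we have $B\ge\max(d,3)$. The symbols $C$ and $1/c$ denote quantities bounded by a function of the problem constants times a fixed power of $\log B$. They may change between lines, and $x\lesssim y$ means $x\le Cy$. We discard unreachable pairs, whose occupancy is zero for every $\theta$.

**Lemma A.1 (Regularity).** *On $\Theta$,*
$$\|J\|+\|\nabla F_1\|+\|\nabla^2F_1\|\lesssim1,\qquad\|\lambda(\theta+u)-\lambda(\theta)-Ju\|\lesssim\|u\|^2 .$$
*In particular, $\Gamma$ is $C$-Lipschitz.*

*Proof.* Let $T$ be independent of the rollout, with $\mathbb P(T=t)=(1-\gamma)\gamma^t$. Put $Z=(s_T,a_T)$ and $W=S_TS_T^\top+\nabla S_T$. Then
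$$\lambda_i=\mathbb P(Z=i),\qquad J_i=\mathbb E[S_T\mathbf 1_{Z=i}],\qquad\nabla^2\lambda_i=\mathbb E[W\mathbf 1_{Z=i}].$$
Assumption 5.1 gives $\|S_T\|\lesssim T+1$ and $\|W\|\lesssim(T+1)^2$, which proves the claims about $\lambda$. Next,
$$\nabla F_1=-\mathbb E[S_T(1+\log\lambda_Z)],$$
$$\nabla^2F_1=-\mathbb E[W(1+\log\lambda_Z)]-\mathbb E\big[\mathbb E[S_T|Z]\,\mathbb E[S_T|Z]^\top\big].$$
Since $\mathbb P(\lambda_Z\le e^{-t}/d)\le e^{-t}$, we have $\mathbb E\log^2\lambda_Z\lesssim1$. Cauchy–Schwarz concludes the proof. ∎

**Lemma A.2 (Estimators).** *Let $\bar\lambda=\mathbb E\hat\lambda$ and $\xi=\hat F_2-F_2$.*

*(a) We have $\|\hat J\|\lesssim1$, $\|\bar\lambda-\lambda\|_1\le1/B$, and*
$$\mathbb E\|\hat\lambda-\lambda\|^2+\mathbb E\|\hat J-J\|^2\lesssim1/B.$$

*(b) We have $\|\hat g_1\|\lesssim1$ and*
$$\mathbb E\|\hat g_1-\nabla F_1\|^2\lesssim1/B+d^2/B^2.$$

*(c) If $\nabla\mathcal R$ is Lipschitz, then*
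$$\mathbb E\|\hat g_2-\nabla F_2\|^2+\mathbb E\xi^2+|\mathbb E\xi|\lesssim1/B.$$

*Proof.* Let $\bar J=\mathbb E\hat J$. We have $\sum_iX_{b,i}\le1$ and $\|Y_{b,i}\|\lesssim X_{b,i}$. Also $\gamma^H\le1/B$ and $J_i-\bar J_i=\mathbb E[S_T\mathbf 1_{Z=i,\,T\ge H}]$. These facts give (a). Part (c) follows from (a), using a first-order expansion of $\mathcal R$ at $\lambda$ for $\mathbb E\xi$.

For (b), we use a fourth-moment bound. If $U_b$ are i.i.d. vectors with $\|U_b\|\le1$ and $\mathbb E\|U_b\|\le m$, where $m\ge1/B$, then expanding the fourth power gives
$$\mathbb E\Big\|\frac1B\sum_b(U_b-\mathbb EU_b)\Big\|^4\le\frac{4Bm+3B^2m^2}{B^4}\le\frac{7m^2}{B^2}.\tag{1}$$

We have
$$-\hat g_1=\sum_i\hat J_i\Big(1+\log(\hat\lambda_i+\sigma)-\frac{\sigma}{\hat\lambda_i+\sigma}\Big).$$
Since $\|\hat J_i\|\lesssim\hat\lambda_i$, this has norm at most $C$, and the last term contributes at most $Cd/B$. Put $m_i=\bar\lambda_i+\sigma$ and $w_i=(\hat\lambda_i-\bar\lambda_i)/m_i>-1$. The other terms sum to $A_1+A_2$, where
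$$A_1=\sum_i\big(\hat J_i(1+\log m_i)+\bar J_iw_i\big),$$
$$A_2=\sum_i\big((\hat J_i-\bar J_i)w_i+\hat J_i(\log(1+w_i)-w_i)\big).$$

*The remainder $A_2$.* We have $\|\hat J_i\|\lesssim m_i(1+w_i)$ and $0\le(1+w)(w-\log(1+w))\le w^2$. The $i$-th summand therefore has norm at most $\|\hat J_i-\bar J_i\||w_i|+Cm_iw_i^2$. By (1), its $L^2$ norm is at most $C/B$. Hence $\|A_2\|_{L^2}\lesssim d/B$.

*The linear part $A_1$.* This is an average of $B$ i.i.d. vectors of norm at most $C$, so its variance is at most $C/B$. Its mean satisfies
$$\mathbb EA_1+\nabla F_1=\sum_i\bar J_i\log(m_i/\lambda_i)-\mathbb E[S_T(1+\log\lambda_Z)\mathbf 1_{T\ge H}].$$
The first term has norm at most $Cd/B$, because $\lambda_i\le m_i\le\lambda_i+\sigma$ and $\|\bar J_i\|\lesssim\lambda_i$. The second has norm at most $C/\sqrt B$ by Cauchy–Schwarz. ∎

In the next two appendices we prove $\mathbb E\Gamma\le C\delta$ for an auxiliary accuracy $\delta\le c$. The theorems follow with $\delta=\epsilon/\operatorname{polylog}(2d/\epsilon)$. Each proof covers all step sizes below a threshold, which gives the damping condition. Both updates are continuous in $\theta$ for a fixed batch, and at these step sizes their norm is at most $D$.

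## B Proof of Theorem 5.4

Set $\beta=1/\delta$ and $B=\lceil d/\sqrt\delta+\delta^{-2}\rceil$. Define
$$\phi=[\mathcal R]_+^2,\qquad\Phi(\theta)=\mathbb E_\theta\,\phi(\hat\lambda),\qquad q=2[\hat F_2]_+\mathcal R'(\hat\lambda)\in\partial\phi(\hat\lambda).$$
Then $\mathbb E\|q\|^2\lesssim\Phi$. Since $\mathcal R(\lambda^*)\le0$, both $\|q\|$ and $\Phi$ are at most $C$.

**Lemma B.1 (Finite-Batch Penalty).** *Both $\nabla\Phi$ and $\mathbb E[\hat J^\top q]$ lie within $C\sqrt{\Phi/B}$ of $J^\top\mathbb Eq$. Moreover, $\|\nabla^2\Phi\|\lesssim\sqrt B$, and $\|\nabla^2\Phi\|\lesssim1$ if $\nabla\mathcal R$ is Lipschitz.*

*Proof.* For $\mathbb E[\hat J^\top q]$, apply Lemma A.2(a) and Cauchy–Schwarz.

Let $S^b$ be the total score of rollout $b$, so $\mathbb ES^b=0$ and $\|S^b\|\lesssim1$. Form $\hat\lambda'$ by replacing $X_1$ with an independent copy $X_1'$. By convexity,
$$\Omega:=B\big(\phi(\hat\lambda')-\phi(\hat\lambda)\big)+\langle q,X_1-X_1'\rangle\ge0.$$
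The rollouts are exchangeable and $q$ depends only on $\hat\lambda$. Thus
$$\mathbb E\Omega=\mathbb E\langle q,\hat\lambda-\bar\lambda\rangle\lesssim\sqrt{\Phi/B}.$$
As $\hat\lambda'$ is independent of $S^1$,
$$\nabla\Phi=B\,\mathbb E\big[S^1(\phi(\hat\lambda)-\phi(\hat\lambda'))\big]=\mathbb E[\tilde J^\top q]-\mathbb E[S^1\Omega],$$
where $\tilde J=\frac1B\sum_b(X_b-\bar\lambda)(S^b)^\top$. The last term has norm at most $C\,\mathbb E\Omega$, since $\Omega\ge0$. The matrix $\tilde J$ is an i.i.d. average with mean $\bar J$, so $\mathbb E\|\tilde J-J\|^2\lesssim1/B$. This proves the gradient claim.

For a unit vector $u$, we have $u^\top\nabla^2\Phi\,u=\mathbb E[\phi(\hat\lambda)\Xi]$, where
$$\Xi=\Big\langle u,\sum_bS^b\Big\rangle^2+\sum_bu^\top\nabla S^b\,u,\qquad\mathbb E\Xi=0,\qquad\|\Xi\|_{L^2}\lesssim B.$$
Subtracting $\phi(\bar\lambda)$ gives the bound $C\sqrt B$. In the smooth case, also subtract the linear Taylor term, which contributes $\langle\nabla\phi(\bar\lambda),\partial_u^2\bar\lambda\rangle$, of size at most $C$. By (1), the remainder has $L^2$ norm at most $C/B$. ∎

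**(1) Potential.** Jensen's inequality gives $\sqrt\Phi\ge[F_2]_+-\ell_{\mathcal R}/B$. Also $\beta\Phi/2+K^2\delta/2\ge K\sqrt\Phi$. Hence
$$V:=F^*-F_1+\beta\Phi+(K^2/2+K\ell_{\mathcal R}+1)\delta\ \ge\ \Gamma+\beta\Phi/2+\delta.\tag{2}$$
Let $L\ge\beta$ be a smoothness constant of $V$. We may take $L\lesssim\beta\sqrt B$, or $L\lesssim\beta$ in the smooth case. Define
$$\Psi(\theta)=\min_{\theta'\in\Theta}\big\{V(\theta')+L\|\theta'-\theta\|^2\big\}\in[0,V(\theta)].$$

**(2) Hidden convexity.** Let $u=\theta_\alpha-\theta$ with $\alpha\le\min(\bar\alpha,1/2)$. The entropy is $1$-strongly concave, so Lemma A.1 gives
$$-\langle\nabla F_1,u\rangle\le-\alpha(F^*-F_1)-\alpha z^2/4+C\alpha^2z^2 .$$
Feasibility of $\lambda^*$ gives $\langle q,\lambda^*-\hat\lambda\rangle\le-2\phi(\hat\lambda)$. We also have $\|Ju-\alpha(\lambda^*-\lambda)\|\lesssim\alpha^2z^2$. By Lemmas A.2(a) and B.1,
$$\langle\nabla\Phi,u\rangle\le-2\alpha\Phi+C\alpha\sqrt{\Phi/B}+C\alpha^2z^2\le-\alpha\Phi+C\alpha/B+C\alpha^2z^2 .$$
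Take $\alpha=c/L$ small enough that $\alpha z^2/4$ absorbs all terms quadratic in $\alpha$. Since $\beta/B\le\delta$,
$$\Psi-V\le\langle\nabla V,u\rangle+\tfrac{3L}2\|u\|^2\le-\frac cL(V-C\delta).\tag{3}$$

**(3) One step.** Let $\hat g=-\hat g_1+\beta\hat J^\top q$ and $e=\mathbb E\hat g-\nabla V$. Lemmas A.2(b) and B.1, together with (2), give
$$\|e\|^2\lesssim\delta+\beta^2\Phi/B\lesssim\delta+\delta V,\qquad\mathbb E\|\hat g\|^2\lesssim1+\beta^2\Phi\lesssim\beta V.$$
Let $\theta'=\theta+v$ attain $\Psi(\theta)$. Smoothness and Young's inequality give
$$\langle\mathbb E\hat g,v\rangle\le\Psi-V+\|e\|^2/(2L).$$
Projection is non-expansive, so
$$\mathbb E\Psi(\theta^+)\le V(\theta')+L\,\mathbb E\|v+\eta\hat g\|^2\le\Psi+2L\eta(\Psi-V)+\eta\|e\|^2+L\eta^2\mathbb E\|\hat g\|^2 .$$
For $\delta\le c$ and $\eta\le c/(L\beta)$, inequality (3) yields
$$\mathbb E\Psi(\theta^+)\le\Psi-c\eta V+C\eta\delta\le(1-c\eta)\Psi+C\eta\delta.$$
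Initially $\Psi\lesssim\beta$. Thus $\mathbb E\Psi\lesssim\delta$ after $C/\eta$ iterations.

**(4) Last iterate.** Since $\Gamma$ is $C$-Lipschitz and $L\ge1/\delta$,
$$\Gamma(\theta)\le V(\theta')+C\|v\|\le\Psi(\theta)+C^2/(4L)\le\Psi(\theta)+C\delta.$$
The iteration count is $N\lesssim L\beta$, as claimed. ∎

## C Proof of Theorem 5.5

Set $B=\lceil d/\sqrt\delta+1/\delta\rceil$. Fix $\theta$, write $g_j=\nabla F_j(\theta)$, and define the jointly convex function
$$m(v,x)=-\langle g_1,v\rangle+K[F_2+x+\langle g_2,v\rangle]_+ .$$
Let $e=\|\hat g_1-g_1\|+K\|\hat g_2-g_2\|$. By Lemma A.2, $\mathbb Ee^2+\mathbb E\xi^2+|\mathbb E\xi|\lesssim\delta$.

**(1) Averaging the subproblem.** The LPGP objective differs from $m(v,\xi)+\frac12\|v\|^2$ by at most $e\|v\|$. It therefore lies between $m(v,\xi)+\frac14\|v\|^2-e^2$ and $m(v,\xi)+\|v\|^2+e^2$. By Jensen's inequality, every random $v$ with $\theta+v\in\Theta$ satisfies
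$$m(\mathbb E\hat v,0)+\tfrac14\mathbb E\|\hat v\|^2\le\mathbb E\big[m(v,\xi)+\|v\|^2\big]+C\delta.\tag{4}$$

**(2) A comparator.** Let $u=\theta_\alpha-\theta$ with $\alpha\le\min(\bar\alpha,1/2)$. Strong concavity gives
$$0\le\Gamma(\theta_\alpha)\le(1-\alpha)\Gamma-\alpha z^2/4.$$
Smoothness of $F_1$ and $F_2$ gives $m(u,0)-m(0,0)\le\Gamma(\theta_\alpha)-\Gamma+C\|u\|^2$. Fix $\alpha=c$ small enough that
$$m(u,0)+2\|u\|^2\le m(0,0)-\alpha\Gamma,\qquad\|u\|\le r/2,\qquad|\langle g_2,u\rangle|\le r/2 .$$
By Assumption 5.3, one of three cases applies.

- **$z>r$.** Take $v=u$. The noise $\xi$ adds at most $C\sqrt\delta$ to the right side of (4). Since $\Gamma\ge\alpha r^2/4$, this is at most $\alpha\Gamma/2+C\delta$.

- **$z\le r$ and $F_2\le-r$.** Take $v=u$. The noise adds at most $K\,\mathbb E[\xi-r/2]_+\le2K\,\mathbb E\xi^2/r\lesssim\delta$.

- **$z\le r$ and $\|g_2\|\ge r$.** Let $\xi'$ be $\xi$ clipped to $[-r^2/2,r^2/2]$, and take $v=u-\xi'g_2/\|g_2\|^2$. Then $\|v\|\le r$, so $v$ is admissible, and
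$$m(v,\xi)\le m(u,0)+\xi'\frac{\langle g_1,g_2\rangle}{\|g_2\|^2}+K|\xi-\xi'| .$$
Here $\mathbb E|\xi-\xi'|\le2\mathbb E\xi^2/r^2\lesssim\delta$, and hence $|\mathbb E\xi'|\lesssim\delta$. Also $\mathbb E\|v\|^2\le2\|u\|^2+C\delta$.

In every case,
$$m(\mathbb E\hat v,0)-m(0,0)+\tfrac14\mathbb E\|\hat v\|^2\le-\alpha\Gamma/2+C\delta.\tag{5}$$

**(3) Descent.** Let $f(x)=\delta\log(1+e^{x/\delta})$ and $V=F^*-F_1+Kf(F_2)$. Since $[x]_+\le f(x)\le[x]_++\delta$, we have $\Gamma\le V\le\Gamma+K\delta$. The function $V$ is $(C/\delta)$-smooth. Convexity of $f$ gives
$$\langle\nabla V,v\rangle\le m(v,0)-m(0,0)+K\delta .$$
For $\eta\le c\delta$, inequality (5) therefore yields
$$\mathbb EV(\theta^+)\le V+\eta\langle\nabla V,\mathbb E\hat v\rangle+\frac{C\eta^2}{\delta}\mathbb E\|\hat v\|^2\le(1-\alpha\eta/2)V+C\eta\delta .$$
After $C/\eta$ iterations, $\mathbb E\Gamma\lesssim\delta$. ∎

## D Lower Bounds

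In this appendix, $c$ and $C$ are absolute constants and $h$ is the binary entropy.

All instances have $\gamma=1/2$, actions $\{0,1\}$, and a start state $s_0$ that is left after one step. Every other state is absorbing. At $s_0$, action $1$ has probability $p=1/(1+e^{-\theta})$, with $\Theta=[-3,3]$. Elsewhere the policy is uniform, which is optimal because our constraints ignore those actions.

The occupancy measure is affine in $p$, and $p=2\lambda(s_0,1)$. On $\Theta$ we have $1/23\le dp/d\theta\le1/4$. Every optimum below has $|\theta^*|\le2$, and either $F_2=p-p^*$ or $F_2\equiv-1$. The instances therefore have the constants
$$D=6,\qquad\ell_\psi=L_\psi=\bar\alpha=1,\qquad\mu=46,\qquad r=1/50.$$
The constructions also satisfy $\bar\nu=1$, $\ell_{\mathcal R}=7$, and, where smooth, $L_{\mathcal R}=32$.

### D.1 From Convergence to Distinguishability

Let $I=[\theta_-,\theta_+]\subset(-3,3)$. An instance is *right of $I$* if $\Gamma(\theta)\ge2\epsilon$ for all $\theta\le\theta_+$. Define *left of $I$* symmetrically. The drift $\bar G(\theta)=\mathbb E_\theta G$ is continuous, because there are finitely many possible batches.

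**Lemma D.1.** *If a method solves an instance right of $I$ in $N$ iterations, then $\bar G\ge0$ on $I$ and $\int_I\bar G\ge|I|^2/(2N)$. For an instance left of $I$, the same holds for $-\bar G$.*

*Proof.* Let $f\ge0$ be smooth and supported in $I$, with $f\bar G\le1$. Put $W(\theta)=\int_{-\infty}^\theta f$. Projection onto $\Theta$ does not change $W$. One damped step therefore increases $\mathbb EW$ by at most $\omega+18\omega^2\|f'\|_\infty$.

Start at $\theta_-$, where $W=0$. By Markov's inequality, the final iterate exceeds $\theta_+$ with probability at least $1/2$. Letting $\omega\to0$ gives $\int f\le2N$.

Taking the supremum over $f$ yields $\int_I1/[\bar G]_+\le2N$. Thus $\bar G>0$ almost everywhere on $I$. Continuity gives the sign claim, and Cauchy–Schwarz gives the integral bound. ∎

**Lemma D.2.** *Consider two priors on instances that differ only in their transitions. Suppose that:*

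- *with probability at least $1-\zeta$ each, the first draws an instance right of $I$ and the second an instance left of $I$;*
- *for every $\theta$, the two mixture laws of one batch have total variation distance at most $\zeta$.*

*If a method solves all these instances in $N$ iterations, then $\zeta\ge|I|/(30N)$.*

*Proof.* By Lemma D.1 and $|G|\le6$, the two prior means of $\int_I\bar G$ differ by at least $(1-\zeta)|I|^2/N-12\zeta|I|$. By the total variation bound, they differ by at most $12\zeta|I|$. Rearrange, using $|I|/N\le6$. ∎

### D.2 The Cost of the Constraint

Let both actions lead to three absorbing states with probabilities
$$\big(\tfrac13+x,\ \tfrac13+y,\ \tfrac13-x-y\big).$$
There are eight state-action pairs, and $F_1=h(p)/2+\text{const}$. The unknowns are affine functions of $\lambda$: we have $x=2\sum_a\lambda(s_1,a)-1/3$, and likewise for $y$. Any convex function of $(p,x,y)$ thus defines a convex constraint.

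If $F_2=p-p^*$ with $p^*\in[1/6,1/3]$, the multiplier $h'(p^*)/2$ lies in $[1/3,1]$. Concavity and $K=2$ then give
$$\Gamma\ge|p-p^*|/3.\tag{6}$$
Put $\Delta=12\epsilon$ and $I=\{\theta:|p-1/4|\le\Delta/2\}$, so $|I|\ge48\epsilon$. Instances with $p^*\ge1/4+\Delta$ are right of $I$, and those with $p^*\le1/4-\Delta$ are left of $I$. For priors on these two types, Lemma D.2 requires
$$\zeta\ge\epsilon/N.\tag{7}$$

Let $\mathcal L(x,y)$ be the likelihood ratio of a batch with respect to $x=y=0$. It is a polynomial of degree at most $B$. For complex $x,y$ of modulus at most $\varrho$,
$$\mathbb E_0|\mathcal L(x,y)|^2=\big(1+3(|x|^2+|y|^2+|x+y|^2)\big)^B\le e^{18B\varrho^2}.\tag{8}$$

**The constraint.** Fix a positive integer $n\le\epsilon^{-1/2}/47$. On $[0,1]$, define
$$\chi(t)=t^2-\frac{\cos(\pi nt)}{5n^2},$$
and extend it affinely to a $C^1$ function on $\mathbb R$. Then $0\le\chi''\le4$ and $0\le\chi'\le2$. Let $\rho_2=5n^2\Delta\le1/36$, choose $\rho_1\in\{\rho_2,\sqrt{\rho_2}\}$, and set
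$$\mathcal R=p-\tfrac14+\rho_2\,\chi(x/\rho_1)-y .$$
This is convex and $7$-Lipschitz in $\lambda$. For $\rho_1=\sqrt{\rho_2}$, it is also $32$-smooth.

**The priors.** For $j\in\{0,\dots,n\}$, take $t=j/n$ and $(x,y)=(\rho_1t,\rho_2t^2)$. This instance has $p^*=1/4+(-1)^j\Delta$.

Draw $j$ from $\operatorname{Bin}(n,1/2)$, conditioned to be even for the first prior and odd for the second. Since $\sum_j(-1)^j\binom njj^k=0$ for $k<n$, the priors have the same moments of $t$ below order $n$.

Write $\mathcal L(\rho_1t,\rho_2t^2)=\sum_kc_kt^k$. Cauchy's formula on $|t|=2$ and (8) give $\mathbb E_0|c_k|\le2^{-k}e^{144B\rho_1^2}$. Only terms with $k\ge n$ distinguish the priors, so we may take
$$\zeta=2^{-n}e^{144B\rho_1^2}.$$
When $\epsilon\le c\iota^{-12}$, the choice $n=\lceil3\iota\rceil$ is admissible. Then (7) gives $144B\rho_1^2\ge n/3$. The two choices of $\rho_1$ yield
$$B\ge\frac{c}{\iota^3\epsilon^2}\ \text{ on }\mathfrak L_8,\qquad B\ge\frac c{\iota\epsilon}\ \text{ on }\mathfrak S_8.\tag{9}$$

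If $2B<n$, no term with $k\ge n$ occurs, so $\zeta=0$. This contradicts (7) for every $N$. Taking $n=\lfloor\epsilon^{-1/2}/47\rfloor$ and $\rho_1=\sqrt{\rho_2}$ proves Theorem 5.6(c).

### D.3 The Cost of the Entropy

Assume $\epsilon\le c\iota^{-12}$. Put $n=\lceil3\iota\rceil$, $\kappa=1/(32n^4)$, and $k=\lfloor(d-6)/8\rfloor$.

If $k\kappa^2<8n$, then $d\le Cn^9$ and $d/(n^4\sqrt\epsilon)\le C/(n\epsilon)$. In that case (9) already proves parts (a) and (b). We may therefore assume $k\kappa^2\ge8n$.

**Moment matching.** Let a polynomial $P$ of degree at most $n$ approximate $h$ on $[0,1]$ with uniform error $e\le1/4$. Then $\|P\|_\infty\le1$, and Markov's derivative inequality gives $\|P''\|_\infty\le4n^4$. Since $|h(0)-2h(t)+h(2t)|\ge t$, we obtain $t\le4e+4n^4t^2$. The choice $t=1/(8n^4)$ gives $e\ge\kappa/2$.

By Hahn–Banach duality, there are probability measures $\nu_\pm$ on $[0,1]$ with equal moments up to order $n$ and
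$$\int h\,d\nu_+-\int h\,d\nu_-\ge\kappa.$$

**The instances.** Take $\mathcal R\equiv-1$ and $\rho=400\sqrt\epsilon/\kappa\le1$. For $x\in[0,1]^k$, let $Q(x)$ put mass $1-\rho$ on one state, and masses $\rho x_i/k$ and $\rho(1-x_i)/k$ on the $i$-th of $k$ further pairs of states.

Action $1$ leads to $Q(x)$, and action $0$ leads to a disjoint copy of $Q(0)$. There are $8k+6\le d$ state-action pairs. The chain rule for entropy gives
$$F_1=h(p)+p\,\theta^*+\text{const},\qquad\theta^*=\frac\rho{2k}\sum_ih(x_i).$$
The optimum is $\theta^*$. By Pinsker's inequality,
$$\Gamma=\operatorname{KL}(p\|p^*)\ge2(\theta-\theta^*)^2/23^2 .$$

**The priors.** Draw the $x_i$ independently from $\nu_+$ for the first prior and from $\nu_-$ for the second. The two means of $\theta^*$ differ by at least $\rho\kappa/2$. Center $I$ at their midpoint, with half-length $\rho\kappa/16=25\sqrt\epsilon$.

By Hoeffding's inequality, $\theta^*$ lies at least $25\sqrt\epsilon$ beyond $I$ on the correct side, except with probability $e^{-k\kappa^2/8}\le e^{-n}$. Such an instance is right, respectively left, of $I$.

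The law of the actions and of the pair reached by each rollout does not depend on $x$. Conditionally on these, the two batch laws agree unless some pair of $Q(x)$ receives more than $n$ rollouts. That event has probability at most $k(B\rho/k)^{n+1}$.

If $B\le k/(2\rho)$, Lemma D.2 therefore applies with $\zeta=d\,2^{-n}<\epsilon/N$. This contradicts $|I|=50\sqrt\epsilon$. Hence
$$B>\frac k{2\rho}\ge\frac{cd}{\iota^4\sqrt\epsilon}.$$
Together with (9), this proves Theorem 5.6(a) and (b).

### D.4 Two Linear Constraints

We use the following result of Sherstov [17, Theorem 1.10]. There is $c_1>0$ such that, for all large $m$, no polynomial of degree at most $c_1\log m$ agrees in sign with the conjunction of two majorities on disjoint blocks of $m$ variables in $\{\pm1\}$.

By Gordan's theorem [17, Theorem 2.2], there are then distributions on the true and false inputs with equal moments up to that degree. Take $m$ odd, and let $t_1,t_2\in[-1,1]$ be the two block averages. Under the first distribution $\min(t_1,t_2)\ge1/m$, and under the second $\min(t_1,t_2)\le-1/m$.

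Use the MDP of Appendix D.2 with
$$\mathcal R=\max\big(p-\tfrac14-x,\ p-\tfrac14-y\big),\qquad(x,y)=m\Delta\,(t_1,t_2).$$
Let $m$ be the largest odd integer with $m^2\Delta\sqrt B\le1$. Since $B\epsilon^2\le c$, this $m$ is large and $m\Delta\le1/12$. The optimum is $p^*=1/4+\min(x,y)$, so the two priors are right and left of $I$.

The coefficient of $w^k$ in $\mathcal L(wx,wy)$ is a homogeneous polynomial of degree $k$ in $(t_1,t_2)$. By Cauchy's formula on $|w|=m$ and (8), its $L^1$ norm is at most $e^9m^{-k}$. Only terms with $k>c_1\log m$ distinguish the priors, so we may take
$$\zeta=2e^9m^{-c_1\log m}.$$
Since $m\ge c(B\epsilon^2)^{-1/4}$, inequality (7) proves Theorem 5.6(d). ∎

### D.5 Proof of Proposition 5.8

Suppose that $B\epsilon^2\to0$ along a sequence $\epsilon\to0$. By Theorem 5.6(c), $B\to\infty$.

Consider two deterministic instances with $\mathcal R=p-1/3$. In instance $j\in\{1,2\}$, action $0$ leads to $s_1$ and action $1$ leads to $s_j$. Then $F_1=\frac j2h(p)+\text{const}$. The multipliers $\frac j2\log2$ lie in $[1/3,1]$, so (6) holds.

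Let $\hat p$ be the fraction of rollouts whose first action is $1$. Then $\hat F_2=\hat p-1/3$ and $\hat g_2=\hat p(1-p)$. By Lemma A.2(b), the drift of PGP is
$$\bar G=\eta(1-p)\Big(\tfrac j2\,p\,h'(p)-M(p)+o(1)\Big),\qquad M(p)=2\beta\,\mathbb E\big[\hat p\,[\hat p-\tfrac13]_+\big].$$

Put $p_\pm=1/3\pm6\epsilon$. By Lemma D.1, the drift is nonnegative at $p_-$ in instance $1$ and nonpositive at $p_+$ in instance $2$. Thus
$$M(p_-)\le\tfrac16\log2+o(1),\qquad M(p_+)\ge\tfrac13\log2-o(1).$$

A monotone coupling of the two binomials gives $0\le M(p_+)-M(p_-)\le48\beta\epsilon$. Since $\epsilon\sqrt B\to0$, the central limit theorem gives $M(p_-)\ge c\beta/\sqrt B$. Therefore $M(p_+)/M(p_-)\to1$, which contradicts the preceding display. ∎
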